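# MAZUR'S THEOREM ON SMALL CONVEX SETS IN WEAK ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a convex subset of a Banach space $X$ that is a Baire space and has a nonsupport point, and let $f:C\to\mathbb R$ be convex and locally Lipschitz. If $X$ is separable, then $\partial f$ is a singleton on a residual subset of $C$. This fact underlies the unique minimal dual representation of Ergin and Sarver. We ask whether it suffices that $X$ be weak Asplund. We show that, consistently with ZFC, it does not, even when $X$ has density $\aleph_1$ and $C$ is closed. We also show, in ZFC, that it does suffice when $X$ has a fundamental biorthogonal system. For spaces of density $\aleph_1$ the question is therefore independent of ZFC, provided Martin's Maximum is consistent.

## 1. Introduction

Let $X$ be a real Banach space, let $C\subset X$ be convex, and let $f:C\to\mathbb R$ be convex and locally Lipschitz. For $x\in C$, write
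$$\partial f(x)=\{x^*\in X^*:\langle y-x,x^*\rangle\le f(y)-f(x)\text{ for all }y\in C\}.$$
Let $C_f$ be the set of points at which $\partial f$ is a singleton, and let $\mathcal M_f$ be the weak* closure of $\partial f(C_f)$.

Ergin and Sarver [2] proved that $C_f$ is residual in $C$ when $X$ is separable and $C$ is a Baire space with dense affine hull. This extends Mazur's theorem [8] to *small* sets, that is, sets that may have empty interior. They used it to identify the dual representation of $f$, by an argument that needs only the density of $C_f$.

**Lemma 1.1** (after [2]). *If $C_f$ is dense in $C$, then $\mathcal M_f$ is the smallest weak\*-closed set $\mathcal M\subset X^*$ such that*
$$f(x)=\max_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big]\quad\text{for all }x\in C,\tag{1.1}$$
*where $f^*$ is the Fenchel conjugate of $f$.*

It is natural to ask exactly what can replace separability. Two conditions are necessary for $C_f$ to be residual for all such $C$ and $f$.

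First, $C$ must have a *nonsupport point*, a point at which no nonzero functional attains its maximum over $C$, since every point of $C_f$ is one. For Baire convex sets in a separable space, this is equivalent to having a dense affine hull.

Second, $X$ must be *weak Asplund*: every continuous convex function on an open convex subset of $X$ must be Gâteaux differentiable on a residual set.

Say that $X$ has the *small set property* if $C_f$ is residual in $C$ whenever $C\subset X$ is a Baire convex set with a nonsupport point and $f:C\to\mathbb R$ is convex and locally Lipschitz. Does every weak Asplund space have this property?

Theorems of this kind were obtained by Verona [14] for separable spaces and by Rainwater [12] for weakly compactly generated spaces; see also Noll [10] and Zajíček [15]. The most general approach that we know, due to Borwein, Fitzpatrick and Kenderov [1], covers Stegall's class (see [3]). Using assumptions of the strength of a measurable cardinal, Kalenda [7] found a weak Asplund space outside that class. His example does not settle the question, since it has the small set property by Theorem 1.3 below.

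Our main result is that an affirmative answer cannot be proved in ZFC.

**Theorem 1.2.** *Every model of ZFC has a ccc forcing extension in which there are*

1. *a weak Asplund space $X$ of density $\aleph_1$,*
2. *a closed convex set $C\subset X$ that has $0$ as a nonsupport point, and*
3. *a continuous convex function $f:X\to\mathbb R$,*

*such that the subdifferential of $f|_C$ fails to be a singleton on a nonmeager subset of $C$.*

The next theorem, proved in ZFC, shows that such a space has to be unusual.

**Theorem 1.3.** *Suppose $X$ is weak Asplund and there is a bounded operator $X\to c_0(\Gamma)$, with $|\Gamma|=\operatorname{dens}X$, none of whose coordinates is identically zero. Then $X$ has the small set property. Consequently, if $C\subset X$ is a Baire convex set with a nonsupport point and $f:C\to\mathbb R$ is convex and locally Lipschitz, then $\mathcal M_f$ is the smallest weak\*-closed set satisfying (1.1).*

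In infinite dimensions, the normalized functionals of any fundamental biorthogonal system define such an operator. In Kalenda's space, the jumps of a function define one. Todorcevic [13] proved that, under Martin's Maximum, every Banach space of density $\aleph_1$ has a fundamental biorthogonal system. This gives the following.

**Corollary 1.4.** *If Martin's Maximum is consistent, then the statement "every weak Asplund space of density $\aleph_1$ has the small set property" is independent of ZFC.*

We do not know whether ZFC yields a counterexample of larger density. Also, Theorem 1.2 concerns residuality; we do not claim that $C_f$ fails to be dense.

We prove Theorem 1.2 in Section 2, and Lemma 1.1 and Theorem 1.3 in Section 3. The compact space in Section 2 combines Kalenda's device of splitting selected points [6] with Kunen's method for obtaining hereditary separability (see [9]). Lemma 2.6 begins with the standard minimality argument for subdifferentials (see [3, 11]). Lemma 3.1 adapts renorming formulas of Troyanski's type, as used in [5]. For iterated forcing we refer to [4].

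## 2. Proof of Theorem 1.2

The idea is as follows. A convex function on our space can fail to be generically differentiable only if its subgradients have atoms over certain points $a_\alpha$ of the Cantor set. Each $a_\alpha$ records a sparse sample of the coordinates of a point of $C$. One particular function produces such records at a nonmeager set of points of $C$. A symmetry of the forcing shows that no convex function can do so at a nonmeager set of points of $X$.

### The tree

Let $\Delta=2^\omega$ and $T=\omega^{<\omega}$. Elements of $T$ are called *nodes*, and $W$ always denotes a clopen subset of $\Delta$ in this section.

In the ground model $V$, fix perfect sets $F_s\subset\Delta$ and rational *labels* $\rho_s\in[-1,1]$, for $s\in T$, with the following properties.

- $F_\emptyset=\Delta$ and $\operatorname{diam}F_s\le2^{-|s|}$.
- The sets assigned to the children of $s$ are pairwise disjoint, nowhere dense subsets of $F_s$.
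- Each nonempty relatively open subset of $F_s$ contains $F_{s'}$ for infinitely many children $s'$ with any prescribed label.

The children can be chosen one at a time, since finitely many nowhere dense sets never fill an open set. Put $b(t)=\{s:t\in F_s\}$, which is a chain in $T$.

Fix summable weights $w_s>0$ with $\sum_{s'\supsetneq s}w_{s'}\le w_s$. Fix also a map $\nu:\omega_1\to\{1,2,\dots\}$ that takes each value uncountably often.

### The compact spaces

Let $\alpha\le\omega_1$. Suppose that for $\beta<\alpha$ we are given distinct points $a_\beta\in\Delta$ and sequences $m_\beta$. Each term $m_\beta(n)$ is either a sign $\pm$ or an ordinal $\gamma<\beta$ with $\nu(\gamma)=\nu(\beta)$.

The *$n$th shell* around $a$ is the set of $t\in\Delta$ that first differ from $a$ at $n$. Define $v_\beta:\Delta\to\{-1,0,1\}$ recursively. Put $v_\beta(a_\beta)=0$. On the $n$th shell around $a_\beta$, put $v_\beta=\pm1$ if $m_\beta(n)=\pm$, and $v_\beta=v_\gamma$ if $m_\beta(n)=\gamma$.

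By induction, the sets $\{v_\beta=1\}$ and $\{v_\beta=-1\}$ are open. The zero set of $v_\beta$ is a countable compact set $\{a_\gamma:\gamma\in Z_\beta\}$, where $\beta\in Z_\beta\subset\beta+1$. Moreover, if $\gamma\in Z_\beta$, then $\nu(\gamma)=\nu(\beta)$ and $v_\beta=v_\gamma$ near $a_\gamma$.

Let $K_\alpha$ consist of the points $(t,(\sigma_\beta)_{\beta<\alpha})\in\Delta\times\{\pm1\}^\alpha$ such that $\sigma_\beta=v_\beta(t)$ whenever $v_\beta(t)\ne0$, and all the remaining $\sigma_\beta$ are equal to one another. By the preceding paragraph, $K_\alpha$ is closed, hence compact.

The projection $\pi:K_\alpha\to\Delta$ has two points $a_\beta^\pm$ over each $a_\beta$, named by the common sign, and one point over every other $t$. Let $u_\beta$ be the coordinate function $\sigma_\beta$, and let $1_W$ be the indicator of $\pi^{-1}W$. By compactness, the sets $\pi^{-1}W\cap\{u_\beta=\pm1\}$ with $a_\beta\in W$ form a neighborhood base at $a_\beta^\pm$.

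The natural maps $K_\alpha\to K_\beta$ are onto, so we regard $C(K_\beta)$ as a subspace of $C(K_\alpha)$. For $x\in C(K_\alpha)$, define the jumps
$$j_\gamma(x)=\tfrac12\big(x(a_\gamma^+)-x(a_\gamma^-)\big)\quad(\gamma<\alpha),\qquad j_\gamma(x)=0\quad(\gamma\ge\alpha).$$
Thus $j_\gamma(u_\beta)$ equals $1$ if $\gamma\in Z_\beta$ and $0$ otherwise.

Let $D_\alpha$ be the rational span of the functions $1_W$ and $u_\beta$ for $\beta<\alpha$. The jumps show that the $u_\beta$ are linearly independent modulo the $1_W$. The ordinals $\beta$ that occur in $x\in D_\alpha$ are called its *indices*.

The space $D_\alpha$ is an algebra, by induction. Indeed, if $a_\beta\notin W$, then $W$ is covered by finitely many shells around $a_\beta$, so $u_\beta1_W\in D_\beta$. If $\gamma<\beta$, then $u_\gamma$ is constant over some $W\ni a_\beta$. Splitting products over $W$ and its complement, and using $u_\beta^2=1$, gives the claim. Hence $D_\alpha$ is dense in $C(K_\alpha)$ by the Stone–Weierstrass theorem.

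### The Banach spaces

Suppose we are also given maps $\lambda_\beta:T\to\mathbb Q\cap[-1,1]$ for $\beta<\alpha$. Define a $\mathbb Q$-linear map $\Lambda:D_\alpha\to\ell_\infty(T)$ by $\Lambda1_W=0$ and $\Lambda u_\beta=\lambda_\beta$.

**Definition 2.1.** Let $P\subset\alpha$ be finite, $\gamma<\omega_1$ and $\varepsilon\in\mathbb Q\cap[-1,1]$. A node $s$ has *type $(\gamma,\varepsilon)$ on $P$* if $\lambda_\beta(s)=\varepsilon j_\gamma(u_\beta)$ for all $\beta\in P$. It is *$P$-regular* if it has some type on $P$.

If $s$ has type $(\gamma,\varepsilon)$ on $P$, then $\Lambda x(s)=\varepsilon j_\gamma(x)$ for every $x$ with indices in $P$. We will arrange that, for each $P$, all but finitely many nodes are $P$-regular. Then $\Lambda$ induces an operator $\Phi:C(K_\alpha)\to\ell_\infty(T)/c_0(T)$ of norm at most one. Put
$$X_\alpha=\{(x,e,y)\in C(K_\alpha)\times\ell_\infty(T)\times c_0(T):e+c_0(T)=\Phi x\},$$
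with the maximum norm.

A dense subset $X^0_\alpha$ consists of the points $(x,\Lambda x+d,y)$, where $x\in D_\alpha$ and $d,y$ are rational and finitely supported. We call $(x,d,y)$ the *code* of such a point. Let
$$C^0_\alpha=\{(x,e,y)\in X^0_\alpha:|j_\gamma(x)|\le1/\nu(\gamma)\text{ for all }\gamma\},$$
and let $C_\alpha$ be its closure. When $\alpha=\omega_1$ we omit the subscript.

The set $C$ is closed, convex and symmetric. Since $\nu$ is constant on each $Z_\beta$, the set $C$ absorbs every point of $X^0$. Therefore $0$ is a nonsupport point of $C$.

For $c=(x,e,y)\in X_\alpha$ and $k\in K_\alpha$, define the *score*
$$S_c(k)=x(k)+\sum_{s\in b(\pi k)}w_s\big(y_s-(e_s-\rho_s)^2\big).$$
A node $s$ *dominates at $c$* if the supremum of $S_c$ over $\pi^{-1}F_s$ is strictly greater than its supremum over the complement. This is an open condition on $c$, and the nodes dominating at $c$ form a chain. For countable $\alpha$, these are suprema of a Borel function on a compact metrizable space. They are unchanged on passing to a larger model or to a later $K_\beta$.

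### The forcing

We use a finite support iteration of length $\omega_1$. Stage $\alpha$ consists of three countable posets.

*Step 1.* Force with the open balls having center in $C^0_\alpha$ and rational radius. A ball $B(c',r')$ properly extends $B(c,r)$ if $\|c-c'\|+r'<r$. This adds a generic point $c_\alpha\in C_\alpha$. Lemma 2.3 will define $a_\alpha$ from $c_\alpha$.

*Step 2.* Add $m_\alpha$ by finite initial segments.

*Step 3.* Force with pairs $(q,Q)$, where $q$ is a finite partial map from $T$ to $\mathbb Q\cap[-1,1]$, the set $Q\subset\alpha$ is finite, and all nodes outside $\operatorname{dom}q$ are $Q$-regular. An extension $(q',Q')$ must satisfy $q'\supset q$ and $Q'\supset Q$. In addition, setting $\lambda_\alpha(s)=q'(s)$ must make each new node $s$ regular for $Q\cup\{\alpha\}$. This adds $\lambda_\alpha$.

Let $G$ be generic, and let $G_\alpha$ be its part below stage $\alpha$. The iteration is ccc, and every real of $V[G]$ belongs to some $V[G_\alpha]$ with $\alpha<\omega_1$. The next two lemmas are proved by induction along the iteration.

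**Lemma 2.2.** *Let $P\subset\alpha$ be finite.*

(a) *All but finitely many nodes are $P$-regular.*

(b) *For each $\gamma<\omega_1$, every infinite set of nodes belonging to $V$ contains infinitely many nodes of type $(\gamma,1)$ on $P$.*

(c) *If $k\in K_\alpha$ and $\pi k\in F_s$, then every neighborhood of $k$ contains $\pi^{-1}O$ for some nonempty relatively open $O\subset F_s$.*

*Proof.* Consider a condition $(q,Q)$ at stage $\beta=\max P$. A node outside $\operatorname{dom}q$ with type $(\gamma,\varepsilon)$ on $Q$ can be added to $q$ with the value $\varepsilon j_\gamma(u_\beta)$. By the inductive hypothesis, after adding finitely many nodes we can enlarge $Q$ to contain $P\setminus\{\beta\}$. This proves (a).

Part (b) follows by density, since the inductive hypothesis supplies new nodes of type $(\gamma,1)$ on $Q$.

Part (c) is clear if $k$ is alone in its fiber. Suppose $k=a_\beta^\sigma$. Infinitely many shells around $a_\beta$ meet the perfect set $F_s$. By genericity, $m_\beta$ assigns the sign $\sigma$ to infinitely many of them. ∎

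The generic filter in Step 3 consists of those $(q,Q)$ for which $q\subset\lambda_\alpha$ and every node outside $\operatorname{dom}q$ is $(Q\cup\{\alpha\})$-regular. Indeed, its members have this property, and any two conditions with this property are compatible.

**Lemma 2.3.** *Write $c_\alpha=(x,e,y)$. Infinitely many nodes dominate at $c_\alpha$. Let $a_\alpha$ be the unique point common to their sets $F_s$. Then:*

(a) *$a_\alpha\ne a_\beta$ for all $\beta<\alpha$, and $S_{c_\alpha}$ attains its supremum at each point over $a_\alpha$.*

(b) *For each finite $P\subset\alpha$ and each $\gamma<\omega_1$, the chain $b(a_\alpha)$ contains infinitely many nodes $s$ of type $(\gamma,1)$ on $P$ with $|\rho_s|\le1/\nu(\gamma)$.*

(c) *$e_s-\rho_s\to0$ along $b(a_\alpha)$.*

(d) *$j_\gamma(x)\ne0$ for all $\gamma<\alpha$.*

*Proof.* Fix $P$ and $\gamma$. Take any $c'=(x',e',y')\in C^0_\alpha$, and enlarge $P$ to contain the indices of $x'$. Let $T_0$ be a finite subtree of $T$ containing the root and the support of $y'$.

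Let $S^+$ be the score of $c'$ with the terms outside $T_0$ omitted. Then $S^+\ge S_{c'}$, and $S^+$ takes only finitely many values. Let $S^+$ attain its maximum $M$ at $k$, and let $s_0$ be the last node of $b(\pi k)\cap T_0$.

By Lemma 2.2(c), there is a nonempty relatively clopen $O\subset F_{s_0}$ over which $x'\equiv x'(k)$, and which misses $F_{s'}$ for every child $s'\in T_0$ of $s_0$. We may also make $O$ miss any one prescribed point $a_\beta$.

By Lemma 2.2(b), infinitely many children $s$ of $s_0$ have $F_s\subset O$, label $\rho_s=j_\gamma(x')$, and type $(\gamma,1)$ on $P$. All but finitely many of them satisfy $e'_s=\Lambda x'(s)=\rho_s$. Choose such a child, and increase $y'_s$ by a small rational $r>0$.

Points outside $\pi^{-1}F_s$ still have score at most $M$. Points over $F_s$ that lie over no child of $s$ now have score $M+w_sr$. Thus $s$ dominates throughout a small ball with center in $C^0_\alpha$. By genericity, we obtain the first assertion of the lemma, part (b), and $a_\alpha\ne a_\beta$.

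The function $x$ is continuous and is constant on the fiber over $a_\alpha$. Also, for $s\in b(a_\alpha)$, the sum in the score varies by $O(w_s)$ over $F_s$. Letting $s$ run through the dominating nodes completes the proof of (a).

For (c), let $s\in b(a_\alpha)$ have parent $s^-$. Approach $a_\alpha$ by points of $F_{s^-}$ that lie in no child's set. Comparing scores and using (a), we obtain
$$\sum_{s'\in b(a_\alpha),\ s'\supset s}w_{s'}\big(y_{s'}-(e_{s'}-\rho_{s'})^2\big)\ge0.$$
Hence $(e_s-\rho_s)^2\le2\sup_{|s'|\ge|s|}|y_{s'}|$, which tends to $0$.

Finally, $C_\alpha$ is convex and $j_\gamma$ does not vanish identically on it. So the zero set of $j_\gamma$ is nowhere dense in $C_\alpha$, which gives (d). ∎

From now on we work in $V[G]$. The space $X$ has density $\aleph_1$. Define
$$f(c)=\sum_{s\in T}w_se_s^2+\sup_{k\in K}S_c(k),\qquad c=(x,e,y)\in X.$$

**Lemma 2.4.** *The function $f$ is convex and Lipschitz on bounded sets. The set $\{c_\delta:\delta<\omega_1\}$ is nonmeager in $C$, and $f|_C$ has at least two subgradients at each $c_\delta$.*

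*Proof.* We have $f=\sup_kf_k$, where
$$f_k(c)=x(k)+\sum_{s\in b(\pi k)}w_s(y_s+2\rho_se_s-\rho_s^2)+\sum_{s\notin b(\pi k)}w_se_s^2.$$
These functions are convex, and uniformly Lipschitz on bounded sets. By Lemma 2.3(a), both $f_{a_\delta^+}$ and $f_{a_\delta^-}$ agree with $f$ at $c_\delta$. Their difference is the nonzero functional $2j_\delta$, so we obtain two subgradients.

Now let $H_n$, $n<\omega$, be dense open subsets of $C$. To each $n$ and each ball of the kind used in Step 1, assign an extension whose intersection with $C$ lies in $H_n$. By the countable chain condition, there is $\delta<\omega_1$ such that the balls of stage $\delta$ are closed under this assignment, and the restriction of the assignment to them belongs to $V[G_\delta]$. Genericity gives $c_\delta\in\bigcap_nH_n$. ∎

It remains to prove that $X$ is weak Asplund. By restricting to the two copies of $c_0(T)$, we see that each $x^*\in X^*$ has a unique representation
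$$\langle(x,e,y),x^*\rangle=\mu(x)+\xi(e)+\zeta(y),\qquad\mu\in C(K)^*,\quad\xi,\zeta\in\ell_1(T).$$

We will use the following observation twice. If $\mu$ is atomless and $\eta>0$, then the countable compact zero set of $v_\alpha$ lies in some $W$ with $|\mu|(1_W)<\eta$. Outside $\pi^{-1}W$, the function $u_\alpha$ is a combination of functions $1_{W'}$. In particular, an atomless measure on $K$ is determined by its image $\pi_*\mu$.

**Lemma 2.5.** *Every continuous convex function on $X$ is the supremum of countably many continuous affine functions. Consequently, it is definable from $K$, $X$ and one real.*

*Proof.* We first show that $K^n\times Y$ is hereditarily separable for every separable metrizable $Y$. If not, it contains an $\omega_1$-sequence in which no term lies in the closure of its predecessors.

Pass to an uncountable subsequence. Coordinates that are constant, or that lie over the complement of $\{a_\alpha:\alpha<\omega_1\}$, can be absorbed into $Y$. We may then assume that the remaining coordinates of the $\iota$th term are $a^{\sigma_i}_{\alpha_i(\iota)}$, with each $\alpha_i$ strictly increasing. We may also assume that the signs $\sigma_i$, the numbers $\nu(\alpha_i(\iota))$, and the pattern of equalities among the $\alpha_i(\iota)$ do not depend on $\iota$.

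Embed $Y$ in the Hilbert cube, and let $z_\iota$ be the projection of the $\iota$th term to $\Delta^n\times Y$. Choose a countable initial set $I_0$ of subscripts whose points are dense among all the $z_\iota$. Choose $\delta$ above all ordinals occurring in these terms, with the terms coded in $V[G_\delta]$. Fix $\iota_*$ such that every $\alpha_i(\iota_*)\ge\delta$, and list these ordinals as $\gamma_1<\dots<\gamma_m$. Put
$$I_l=\{\iota\in I_{l-1}:\alpha_i(\iota)\in Z_{\gamma_l}\},\quad\text{where }\alpha_i(\iota_*)=\gamma_l.$$
Then $I_l\in V[G_{\gamma_l+1}]$.

We claim that $z_{\iota_*}$ lies in the closure of $\{z_\iota:\iota\in I_l\}$ for every $l$. Assume this for $l-1$, and let $O$ be a basic neighborhood of $z_{\iota_*}$. The points $a_{\alpha_i(\iota)}$ with $\iota\in I_{l-1}$ and $z_\iota\in O$ meet infinitely many shells around $a_{\gamma_l}$. By genericity, $m_{\gamma_l}$ assigns one such ordinal $\alpha_i(\iota)$ to the shell containing $a_{\alpha_i(\iota)}$. Then $\iota\in I_l$, which proves the claim.

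For $\iota\in I_m$, the function $u_{\alpha_i(\iota_*)}$ takes the value $\sigma_i$ at $a^{\sigma_i}_{\alpha_i(\iota)}$, for each $i$. So the $\iota_*$th term lies in the closure of its predecessors, a contradiction.

It follows that $K^\omega\times Y$ is hereditarily separable as well. Give the atomless measures the second countable topology generated by the maps $\mu\mapsto\mu(1_W)$ and $\mu\mapsto|\mu|(1_W)$. By the observation preceding the lemma, this topology is finer than the weak* topology. Atomic measures are the weak*-continuous image of $\ell_1\times K^\omega$ under $(r,k)\mapsto\sum_nr_n\delta_{k_n}$.

Hence $(X^*,\text{weak}^*)\times\mathbb R$ is hereditarily separable. A countable dense subset of the set of affine minorants proves the first assertion.

Each functional is specified, relative to $K$, by $\xi$, $\zeta$, the image of the atomless part of $\mu$, and a list of atoms. An atom is specified by its position in $\Delta$, a sign, and its mass. These data can be coded by a real. ∎

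**Lemma 2.6.** *Suppose $X$ is not weak Asplund. Then there are an open ball $U_0\subset X$ and a partial map $\tau:X\to\Delta$ with the following properties.*

(a) *$\tau$ is definable from $K$, $X$ and one real.*

(b) *$\tau$ is defined and continuous on a dense $G_\delta$ subset of $U_0$.*

(c) *If a Borel set $R\subset\Delta$ contains all but countably many $a_\alpha$, then $\tau^{-1}R$ is residual in $U_0$.*

*Proof.* By the Banach category theorem and local Lipschitz extension, there is a Lipschitz convex function $g$ on $X$ whose subdifferential is not a singleton on a nonmeager set.

Let $h:X^*\to\mathbb R$ be convex, weak* lower semicontinuous, and bounded on bounded sets. The function $c\mapsto\min h(\partial g(c))$ is lower semicontinuous, hence continuous at the points of a dense $G_\delta$ set.

If this minimum is at most $r$ throughout an open set $U$, then $h\le r$ on $\partial g(U)$. Otherwise, some vector $c'$ strictly separates a subgradient at a point $c\in U$ from $\{h\le r\}$. By monotonicity, it separates in the same way every subgradient at $c+\epsilon c'$ for small $\epsilon>0$, which is impossible. Thus, on a dense $G_\delta$ set, $h$ is constant on $\partial g(c)$ and its value depends continuously on $c$.

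Apply this to the coordinates of $\xi$ and $\zeta$, to the functionals $\mu(1_W)$, and to
$$h_W(x^*)=\sup\{\langle(x,e,0),x^*\rangle:(x,e,0)\in X,\ |x|\le1_W,\ \|e\|\le1\}=|\mu|(1_W)+\|\xi\|_1.$$
Note that $|\mu|(1_W)=h_W-h_\emptyset$. We obtain a dense $G_\delta$ set $\Omega$ such that, for $c\in\Omega$, all members of $\partial g(c)$ have the same $\xi$, $\zeta$, $\pi_*\mu$ and $\bar\mu_c:=\pi_*|\mu|$. Moreover, $c\mapsto\bar\mu_c$ is weak* continuous on $\Omega$.

Suppose $c\in\Omega$ has two subgradients. The difference of their measures is nonzero and has zero image in $\Delta$, so it has an atom over some $a_{\alpha(c)}$. Thus $\mu\{a_{\alpha(c)}^+\}-\mu\{a_{\alpha(c)}^-\}$ is not constant on $\partial g(c)$, and $\bar\mu_c$ has an atom at $a_{\alpha(c)}$.

For fixed $\alpha$, the set $\{c:\alpha(c)=\alpha\}$ is meager. To see this, apply the argument above to evaluation at the countably many vectors $(u_\alpha1_W,\Lambda(u_\alpha1_W),0)$. It shows that the numbers $\mu(u_\alpha1_W)$ are generically constant on $\partial g(c)$. Now let $W$ shrink to $a_\alpha$.

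There are a clopen set $W_0$, a rational $r_0>0$, and a nonmeager set $B$ of such points $c$ for which
$$a_{\alpha(c)}\in W_0,\qquad r_0\le\bar\mu_c\{a_{\alpha(c)}\}\le\bar\mu_c(W_0)<2r_0.$$
Define $\tau(c)$ whenever $\pi_*|\mu|$ is constant on $\partial g(c)$, gives $W_0$ mass less than $2r_0$, and has an atom in $W_0$ of mass at least $r_0$. Let $\tau(c)$ be that atom, which is unique. Lemma 2.5 gives (a).

Within $\Omega$, the domain of $\tau$ is locally closed and $\tau$ is continuous. Choose $U_0$ so that $B$ is nonmeager in each of its nonempty open subsets. Then (b) holds. For $R$ as in (c), the set $\tau^{-1}R$ has the Baire property in $U_0$ and contains all but a meager part of $B$. So it is residual in $U_0$. ∎

The last ingredient is a symmetry of the forcing. Write $\mathbf e^s=(0,1_{\{s\}},0)\in X^0$.

**Lemma 2.7.** *Fix a node $s$. Replace finitely many of the values $\lambda_\alpha(s)$ by other rationals in $[-1,1]$, and add rational multiples of $\mathbf e^s$ to finitely many of the points $c_\alpha$. Suppose no $a_\alpha$ changes. Then the resulting sequence comes from a generic filter $G'$ with $V[G']=V[G]$, and it yields the same $K$ and $X$.*

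*Proof.* The sets $X^0_\alpha$ and $C^0_\alpha$, and hence the posets of Step 1, do not depend on the values $\lambda_\beta(s)$. Neither do the posets of Step 2. In Step 3 we may restrict to the dense set of conditions with $s\in\operatorname{dom}q$, and this poset is also independent of those values.

Thus, after any step, the remainder of the iteration is determined, up to passing to dense subsets, by the functions $v_\beta$ and $\lambda_\beta|_{T\setminus\{s\}}$ constructed so far.

Each permitted change is induced by an automorphism of a single step: a translation in Step 1, or a permutation of the possible values $q(s)$ in Step 3. It preserves both the model obtained at that step and the remainder of the iteration. By the factor lemma, the sequence is still generic. Now make the finitely many changes one at a time. ∎

*Proof of Theorem 1.2.* By Lemma 2.4, it suffices to prove that $X$ is weak Asplund. Suppose it is not, and take $\tau$ and $U_0$ from Lemma 2.6. Fix $\alpha$ such that the real used to define $\tau$ belongs to $V[G_\alpha]$.

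*A lower bound on labels.* For $W\ni a_\alpha$, put $x_W=u_\alpha1_W\in D$. For rational $\theta>0$, let $R_{W,\theta}$ be the Borel set of all $t$ such that, for every $\eta>0$, only finitely many $s\in b(t)$ satisfy
$$|\rho_s|<\theta|\Lambda x_W(s)|-\eta.\tag{2.1}$$

We claim that each $a_\delta$ with $\delta>\alpha$ belongs to one of these countably many sets. Write $c_\delta=(x,e,y)$. By Lemma 2.3(d) and the continuity of $x$ at $a_\alpha^\pm$, there are $W$ and $\theta$ such that $|j_\gamma(x)|\ge\theta$ whenever $\gamma\in Z_\alpha$ and $a_\gamma\in W$. These are exactly the $\gamma$ for which $j_\gamma(x_W)\ne0$.

Given $\eta$, choose $(x',e',y')\in X^0$ within $\eta/3$ of $c_\delta$. For all but finitely many $s$, there is a pair $(\gamma,\varepsilon)$ with $e'_s=\varepsilon j_\gamma(x')$ and $\Lambda x_W(s)=\varepsilon j_\gamma(x_W)$. For those $s$,
$$|e_s|\ge\theta|\Lambda x_W(s)|-2\eta/3.$$
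The claim now follows from Lemma 2.3(c).

By Lemma 2.6, we can therefore fix $W$, $\theta$, and a ball $U_1=B(c^1,2r)\subset U_0$, with $c^1\in X^0$, in which $\tau^{-1}R_{W,\theta}$ is residual. After shrinking $U_1$, we may assume that $2r\le|j_\alpha(x)|\le M$ for all $(x,e,y)\in U_1$ and some constant $M$.

Put $\eta=\theta r/(4M)$. Choose $\beta>\alpha$, above the indices of $c^1$, with $1/\nu(\beta)<\eta$. On the ball
$$U_2=B\big(c^1+r(u_\beta,\lambda_\beta,0),\,r/2\big)\subset U_1$$
we have $r/2<j_\beta(x)<3r/2$.

There are only countably many finite sets of nodes. Hence there are a finite set $T_1\subset T$ and a ball $U_3\subset U_2$, with rational radius and center in $X^0$, such that:

$(*)$ *For every $s\notin T_1$ satisfying (2.1), the set $\{c\in U_3:\tau(c)\in F_s\}$ is meager.*

Let $x^3\in D$ be the first component of the center of $U_3$, and put $\varepsilon=j_\beta(x^3)/j_\alpha(x^3)$. This number is rational, and $r/(2M)<|\varepsilon|<1$. Therefore
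$$\theta|\varepsilon|-\eta>\eta>1/\nu(\beta).\tag{2.2}$$

*Choice of a node.* Choose $p\in G$ that forces $(*)$. Here $U_3$ and $x_W$ are named by their finite codes, and $\tau$ is named by its definition, using a name for the real parameter that depends only on the stages below $\alpha$. By the usual density argument, we may assume that every coordinate of $p$ is given by an explicit finite code.

Let $P$ be a finite set containing $\alpha$, $\beta$, the stages in the support of $p$, all ordinals occurring in $p$, and the indices of $x^3$ and $x_W$. Enlarge $T_1$ to a finite set $T_2$ containing all nodes that occur in $p$.

For each stage $\delta$ at which $p$ specifies a ball, let $x^\delta$ be the first component of its center, and put
$$\ell_\delta=\varepsilon j_\alpha(x^\delta)-j_\beta(x^\delta).$$
Call $s$ *harmless* if, for each of these finitely many $\delta$, replacing $c_\delta$ by $c_\delta+\ell_\delta\mathbf e^s$ leaves $a_\delta$ unchanged.

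Suppose $b(t)$ is infinite and $t\notin\{a_\delta:\delta\in P\}$. Then all but finitely many $s\in b(t)$ are harmless. Indeed, choose a node $s_\delta$ that dominates at $c_\delta$ and has $t\notin F_{s_\delta}$. For sufficiently long $s\in b(t)$, the sets $F_s$ and $F_{s_\delta}$ are disjoint. The replacement changes the score only over $F_s$, and only by $O(w_s)$. For long $s$ this is less than the margin by which $s_\delta$ dominates, so all dominating nodes extending $s_\delta$ still dominate.

Let $R$ be the Borel set of all $t\notin\{a_\delta:\delta\in P\}$ for which $b(t)$ contains infinitely many nodes $s$ of type $(\beta,1)$ on $P$ with $|\rho_s|\le1/\nu(\beta)$. By Lemmas 2.3(b) and 2.6(c), $\tau^{-1}R$ is residual in $U_3$. Since $T$ is countable, there is a harmless node $s\notin T_2$, of type $(\beta,1)$ on $P$, such that
$$|\rho_s|\le1/\nu(\beta)\quad\text{and}\quad\{c\in U_3:\tau(c)\in F_s\}\text{ is nonmeager.}\tag{2.3}$$

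*Changing the node.* For $\gamma\in P$, replace $\lambda_\gamma(s)$ by $\varepsilon j_\alpha(u_\gamma)$, so that $s$ now has type $(\alpha,\varepsilon)$ on $P$. At each stage $\delta$ where $p$ specifies a ball, replace $c_\delta$ by $c_\delta+\ell_\delta\mathbf e^s$. Lemma 2.7 gives a generic filter $G'$ with the same extension, the same $K$ and the same $X$. Write $\Lambda'$ for the new version of $\Lambda$.

We have $p\in G'$. In Step 1, the center described by the code in $p$ moves by $\ell_\delta\mathbf e^s$, exactly as $c_\delta$ does. Step 2 is unchanged. In Step 3, the node $s$ is outside every $\operatorname{dom}q$ occurring in $p$, and it is still $P$-regular.

Nothing changes below stage $\alpha$, since $j_\alpha$ and $j_\beta$ vanish on $D_\alpha$. Thus $\tau$ is the same map. The ball $U_3$ is also the same, because
$$\Lambda'x^3(s)=\varepsilon j_\alpha(x^3)=j_\beta(x^3)=\Lambda x^3(s).$$

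However, $\Lambda'x_W(s)=\varepsilon$. By (2.2) and (2.3), the node $s$ satisfies (2.1) with $\Lambda'$ in place of $\Lambda$. Since $p\in G'$ forces $(*)$, the set $\{c\in U_3:\tau(c)\in F_s\}$ is meager. This contradicts (2.3). ∎

## 3. Proofs of Lemma 1.1 and Theorem 1.3

This section is in ZFC, and its notation is independent of Section 2. We use [2, Lemmas 2.5 and 2.6]: if $f$ is $L$-Lipschitz near $x\in C$, then $\partial f(x)$ contains a functional of norm at most $L$.

*Proof of Lemma 1.1.* Equation (1.1) holds at $x$ exactly when $\mathcal M$ meets $\partial f(x)$. So every weak*-closed $\mathcal M$ satisfying (1.1) contains $\mathcal M_f$. Conversely, given $x\in C$, take $x_n\in C_f$ with $x_n\to x$. The subgradients at the $x_n$ are bounded, and any weak* cluster point of them belongs to $\mathcal M_f\cap\partial f(x)$. ∎

Now let $X$ be as in Theorem 1.3. By [2, Theorem 2.4], we may assume that $X$ is nonseparable. Let $x_\gamma^*$, $\gamma\in\Gamma$, be the coordinates of the given operator, scaled to have norm at most one.

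Let $C$ be a Baire convex set with a nonsupport point $c_0$, and let $Z$ be the set of all its nonsupport points. Equivalently, $c\in Z$ when the cone generated by $C-c$ is dense in $X$. If $c\in Z$ and $c'\in C$, then $[c,c')\subset Z$. Hence $Z$ is convex and dense in $C$.

The set $Z$ is also residual in $C$. Its complement is the union over $n$ of the sets of points $c$ at which some $x^*$, with $\|x^*\|\le1$ and $\langle c-c_0,x^*\rangle\ge1/n$, attains its maximum over $C$. These sets are relatively closed by weak* compactness.

Fix a dense set $D\subset X$ of cardinality $|\Gamma|$ with $0\in D$.

**Lemma 3.1.** *There are a $1$-Lipschitz convex function $N$ on $X$ and a set $\Sigma\subset X$ such that:*

(a) *$\Sigma\cap(Z+v)$ is dense in $Z+v$ for every $v\in D$.*

(b) *For each $\sigma\in\Sigma$ there are $q_\sigma\in\partial N(\sigma)$ and $\theta_\sigma>0$ such that, for all $y\in X$,*
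$$R_\sigma(y):=N(y)-N(\sigma)-\langle y-\sigma,q_\sigma\rangle\ge\theta_\sigma\|y-\sigma\|.$$

*Proof.* Use $\Gamma$ to list the sets $W+v$, where $v\in D$ and $W$ runs through a base of nonempty open subsets of $Z$. Each listed set has dense affine hull, so the $\gamma$th contains a point $\sigma_\gamma$ with $x_\gamma^*(\sigma_\gamma)\ne0$. Let $\Sigma$ consist of these points. Define
$$N_{n,m}(y)=\frac1{2n}\sup_{|F|=n}\sum_{\gamma\in F}\Big(|x^*_\gamma(y)|+\frac{\|y-\sigma_\gamma\|-\|\sigma_\gamma\|}{m}\Big),\qquad N=\sum_{n,m\ge1}2^{-n-m}N_{n,m}.$$

Let $\sigma=\sigma_\gamma$. The set $F=\{\beta:|x_\beta^*(\sigma)|\ge|x_\gamma^*(\sigma)|\}$ is finite, say of size $n$. Among sets of that size it maximizes $\sum|x_\beta^*(\sigma)|$ by a positive margin. For large $m$, it therefore attains the supremum defining $N_{n,m}(\sigma)$.

The sum over $F$ is a convex function plus a positive multiple of $\|y-\sigma\|$. It follows that $N$ majorizes a function of that form, with equality at $\sigma$. This gives (b). ∎

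Let $f:C\to\mathbb R$ be convex and locally Lipschitz, and suppose $C_f$ is not residual. By the Banach category theorem, there is a bounded relatively open set $W_0\subset Z$ such that $W_0\setminus C_f$ is nonmeager and $f$ is $L$-Lipschitz near each point of $W_0$. At points of $W_0$, every subgradient has norm at most $L$, because the cones of feasible directions are dense.

For nonempty relatively open $W\subset W_0$, put
$$f_W(y)=\sup\{f(c)+\langle y-c,p\rangle:c\in W,\ p\in\partial f(c)\}.$$
This is an $L$-Lipschitz convex function on $X$ that agrees with $f$ on $W$.

**Lemma 3.2.** *Given $W$, $u\in X$ and $\varepsilon>0$, there is a nonempty relatively open $W'\subset W$ of diameter less than $\varepsilon$ such that*
$$f(c)+\langle u-c,p\rangle>f_W(u)-\varepsilon\qquad\text{for all }c\in W',\ p\in\partial f(c).$$

*Proof.* Write $A(c,p)$ for the left side. Choose $c_1\in W$ and $p_1\in\partial f(c_1)$ with $A(c_1,p_1)>f_W(u)-\varepsilon/2$. For $c\in W$, $p\in\partial f(c)$ and $\lambda>0$, monotonicity gives
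$$A(c,p)-A(c_1,p_1)\ge-2L\|c-c_1\|-2L\Big\|u-c_1-\frac{c-c_1}{\lambda}\Big\|.$$
Approximate $u-c_1$ by a vector $h$ in the cone generated by $C-c_1$. Take $\lambda$ small, and let $W'$ be a sufficiently small neighborhood of $c_1+\lambda h$ in $W$. ∎

We now build a tree of convex functions on $X$. A *cell of level $n$* is a tuple $s=(U,W,v,g)$ with the following properties.

- $U\subset X$ is bounded and open, $W\subset W_0$ is relatively open, and $v\in D$.
- $g=f_W(\cdot-v)+2^{-n}N+\ell$, where $\ell$ is continuous and affine.
- The *trace* $O=\{c\in W:c+v\in U\}$ is nonempty.

The root has level $0$, with $W=W_0$, $v=0$, $\ell=0$, and $U$ a ball containing $W_0$.

**Lemma 3.3.** *Every cell $(U,W,v,g)$ of level $n$ has a family of children $(U',W',v',g')$ of level $n+1$ such that:*

(a) *$U'=\{g'>g\}$, $\overline{U'}\subset U$ and $W'\subset W$. Both $U'$ and $W'$ have diameter at most $2^{-n}$. The slopes of $\ell'$ and $\ell$ differ by at most $2^{-n-1}$ in norm.*

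(b) *The sets $U'$ are pairwise disjoint, and their union is dense in $U$.*

(c) *Every nonempty relatively open subset of $O$ meets the trace of a child.*

*Proof.* Put $\varphi=f_W(\cdot-v)$. We use two constructions.

*First construction.* Let $\sigma\in\Sigma\cap(O+v)$. Let $W'$ be the intersection of $W$ with a small ball around $\sigma-v$. Put $v'=v$, $\varphi'=f_{W'}(\cdot-v)$, and
$$g'=g+\varphi'-\varphi-2^{-n-1}R_\sigma+\varepsilon.$$
Since $\varphi'\le\varphi$, the set $U'=\{g'>g\}$ lies in the open convex neighborhood $\widetilde U=\{2^{-n-1}R_\sigma<\varepsilon\}$ of $\sigma$. This neighborhood shrinks to $\sigma$ as $\varepsilon\to0$.

We have $\varphi'=\varphi$ on $W'+v$. So, for small $\varepsilon$, the new trace $O'$ satisfies $O'+v=\widetilde U\cap(W+v)$. By convexity of $\widetilde U$ and $Z$, every point of $W+v$ in the closure of $\widetilde U$ lies in the closure of $O'+v$.

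Apply this construction in rounds $m=1,2,\dots$. In round $m$, choose a maximal $2^{-m}$-separated set among the points of $\Sigma\cap(O+v)$ outside the closures of all earlier sets $\widetilde U$. The union of those closures is closed, since each round produces a discrete family. For each chosen $\sigma$, make $\widetilde U\subset B(\sigma,2^{-m-2})$ small enough to miss that union and to satisfy (a).

Suppose a nonempty relatively open $O''\subset O$ missed all the resulting traces. Then $O''+v$ would miss the closure of every $\widetilde U$. By Lemma 3.1(a) and maximality, a sufficiently late round would choose a point of $O''+v$, a contradiction. Thus (c) holds.

*Second construction.* Let $\sigma\in\Sigma\cap U$ be arbitrary. Take $W'$ from Lemma 3.2 with $u=\sigma-v$. Choose $c'\in W'$ and $v'\in D$ with $\|\sigma-c'-v'\|<\varepsilon$. Put
$$\varphi'=f_{W'}(\cdot-v')-f(c')+\varphi(\sigma),\qquad g'=g+\varphi'-\varphi-2^{-n-1}R_\sigma+(L+2)\varepsilon.$$
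For $c\in W'$, $p\in\partial f(c)$ and $y\in X$, we have
$$f(c)-f(c')+\langle y-v'-c,p\rangle\le\langle y-\sigma,p\rangle+L\varepsilon\le\varphi(y)-\varphi(\sigma)+(L+1)\varepsilon.$$
Hence $\varphi'\le\varphi+(L+1)\varepsilon$, and $U'=\{g'>g\}$ shrinks to $\sigma$ as $\varepsilon\to0$.

At $y_0=c'+v'$ we have $\varphi'(y_0)=\varphi(\sigma)\ge\varphi(y_0)-L\varepsilon$ and $R_\sigma(y_0)\le2\varepsilon$. So $y_0\in U'$, and the new trace is nonempty.

Since $\Sigma$ is dense in $X$, this construction places a child satisfying (a) inside any nonempty open subset of $U$. Extending the first family to a maximal one with disjoint sets $U'$ gives (b). ∎

*Proof of Theorem 1.3.* Iterate Lemma 3.3, starting from the root, and let $g=\sup_sg_s$ over all cells. The functions $g_s$ are convex and $(L+2)$-Lipschitz. Outside the root's ball, they are all bounded above by the root's function. So $g$ is finite, convex and Lipschitz.

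Since $X$ is weak Asplund, there are dense open sets $G_m\subset X$, $m\ge1$, on whose intersection $g$ is Gâteaux differentiable.

Given a cell $s$, a nonempty relatively open set $O''\subset O_s$, and $m$, there is a proper descendant $s'$ with $W_{s'}\subset O''$ and $U_{s'}\subset G_m$. To find it, first use Lemma 3.3(c) to descend through cells whose traces meet a small ball well inside $O''$. Since diameters tend to zero, eventually the set $W$ lies in $O''$. Then use Lemma 3.3(b) in the same way to enter $G_m$.

Let $\mathcal S_0$ consist of the root. For each $s\in\mathcal S_{m-1}$, choose a maximal family of proper descendants $s'$ with pairwise disjoint traces, $W_{s'}\subset O_s$ and $U_{s'}\subset G_m$. Let $\mathcal S_m$ be the union of these families. The traces of the cells in $\mathcal S_m$ are disjoint, and their union is dense and open in $W_0$.

Since $W_0\setminus C_f$ is nonmeager, some $c\in W_0\setminus C_f$ belongs to all these unions. It determines a descending sequence of cells $s_m\in\mathcal S_m$ with $c\in O_{s_m}$. By completeness, the sets $U_{s_m}$ have a common point $x$, and $x\in\bigcap_mG_m$.

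By Lemma 3.3(a) and (b), we have $g_{s_m}(x)\uparrow g(x)$. Indeed, the function of any cell off this branch is bounded at $x$ by that of its last ancestor on the branch. The slopes of the affine parts of $g_{s_m}$ converge in norm to some $q\in X^*$. Also $\|x-v_{s_m}-c\|\to0$, because $x$ and $c+v_{s_m}$ both lie in $U_{s_m}$.

Let $p\in\partial f(c)$. Since $c\in W_{s_m}$, for every $y\in X$ we have
$$f_{W_{s_m}}(y-v_{s_m})\ge f_{W_{s_m}}(x-v_{s_m})+\langle y-x,p\rangle-2L\|x-v_{s_m}-c\|.$$
Add the remaining terms of $g_{s_m}$, use $g\ge g_{s_m}$, and let $m\to\infty$. This gives
$$g(y)\ge g(x)+\langle y-x,p+q\rangle.$$

Thus $\partial f(c)+q\subset\partial g(x)$. The left side contains at least two points, whereas $g$ is Gâteaux differentiable at $x$. This contradiction proves the small set property. The last assertion of the theorem follows from Lemma 1.1. ∎
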